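# A Tight Complexity Analysis of Craig's Minimum-Volume Enclosing Simplex for Blind Hyperspectral Unmixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Craig's criterion estimates $N$ endmembers by the vertices of the minimum-volume simplex enclosing $L$ pixels. Hyperplane-based algorithms owe their speed to treating the $N$ facets of this simplex separately. We determine how far such a decoupling can go on arbitrary data. Craig's volume can be estimated within a factor $e^{12N}$ in time $N^{O(N)}\mathrm{poly}(L)$. An enclosing simplex within a factor $(1+\varepsilon)^N$ of optimal can be found by solving $2^{O(N^2)}\varepsilon^{-(N-1)(N-2)/4}$ convex programs. Our main result is that this quadratic exponent cannot be avoided. Under the Exponential Time Hypothesis (ETH), exact identification takes time $L^{\Theta(N^2)}$, as does a joint search for all $N(N-1)$ active pixels. Under Gap-ETH, approximation within $(1+\varepsilon)^N$ takes time $(1/\varepsilon)^{\Theta(N^2)}$ for every sufficiently small fixed $\varepsilon$, even with only $N^2/\varepsilon$ pixels. Under the same hypothesis, estimating the facet normals to a small constant angle already takes time $2^{\Omega(N^2)}$.

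## I. Introduction

A pixel of a hyperspectral image usually covers several materials. Blind hyperspectral unmixing (HU) seeks their spectra (endmembers) and proportions (abundances) from the pixels alone. If every material has a pure pixel, the endmembers can be picked out of the data. Otherwise, the standard approach is Craig's criterion [2], which selects the smallest simplex enclosing the data. It recovers the endmembers when the abundances are sufficiently scattered [3], [4], and its robustness and finite-sample behavior have recently been analyzed [5], [6].

The cost of this Craig-simplex-identification (CSI) problem is much less understood. It is NP-hard [7]. For $N=4$ it can be solved in time $O(L^4)$ [8], and for general $N$ real algebraic methods take time $L^{O(N^2)}$ [9]. Lin, Chi, Wang and Chan [1] proposed a way around this cost. Their HyperCSI algorithm splits CSI into $N$ hyperplane estimation problems and builds each hyperplane from $N-1$ active pixels. It runs in time $O(N^2L)$ and is consistent for Dirichlet abundances as $L\to\infty$.

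Their construction exposes a large gap. A search for the active pixels of one hyperplane has about $L^{N-1}$ candidates, whereas a joint search has about $L^{N(N-1)}$. NP-hardness does not distinguish the two. We therefore ask: *Can the hyperplanes of Craig's simplex be found separately, at least approximately, or must they be searched for jointly?*

We show that the answer depends on the accuracy required.

| Accuracy in volume | Upper bound | Lower bound |
|---|---|---|
| Factor $e^{12N}$ | $N^{O(N)}$ (Theorem 2) | none claimed |
| Factor $(1+\varepsilon)^N$, $\varepsilon\le\varepsilon_0$ | $(1/\varepsilon)^{O(N^2)}$ (Theorem 2) | $(1/\varepsilon)^{\Omega(N^2)}$ under Gap-ETH (Theorem 3) |
| Exact | $L^{O(N^2)}$ [9] | $L^{\Omega(N^2)}$ under ETH (Theorem 3) |

Factors polynomial in the input size are omitted. The second row is the main point: the quadratic exponent survives an exponentially large error in the volume, so it does not come from nearly tied solutions.

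The closest earlier results concern other problems. The largest *inscribed* simplex is hard to approximate within an exponential factor [10], and a larger exponential factor is achievable in polynomial time [11]. That problem can be solved by trying $L^N$ vertex sets, so its exponent is at most linear. For nonnegative rank $r$ of an $m\times n$ matrix, Arora et al. [12] proved an $(mn)^{\Omega(r)}$ lower bound under ETH, and Moitra [13] gave an $(mn)^{O(r^2)}$ algorithm. Our reduction borrows two ideas. One is Marx's embedding of sparse instances into line graphs of dense graphs [14]. The other is the link between large determinants and orthogonal matrices that underlies [3], [4].

Section II gives the background. Section III develops the algorithm, Section IV proves the lower bounds, and Section V concludes. The longer proofs are in the Appendix.

*Notation.* We put $d=N-1$. The vectors $\mathbf 1$ and $\mathbf e_i$ are the all-one and unit vectors, and $\succeq$ between vectors is componentwise. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The symmetric and skew-symmetric parts of $\mathbf Y$ are $\operatorname{sym}\mathbf Y$ and $\operatorname{skew}\mathbf Y$. The unit ball of $\mathbb R^d$ is $\mathcal B$, with volume $v_d$. The letter $C$ denotes an absolute constant that may change from line to line.

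## II. Convex Geometry, Signal Model and Complexity Assumptions

### A. Convex Geometry Background

Every full-dimensional simplex in $\mathbb R^d$ can be written, with $\mathbf G$ invertible, as
$$\mathcal T=\{\mathbf x\mid \boldsymbol\beta-\mathbf G\mathbf x\succeq\mathbf 0,\ \mathbf 1^T(\boldsymbol\beta-\mathbf G\mathbf x)\le d\},\qquad \operatorname{vol}\mathcal T=\frac{d^d}{d!\,|\det\mathbf G|}.\tag{1}$$
If $\mathcal B\subseteq\mathcal T$, the rows of $\mathbf G$ satisfy $\|\mathbf g_i\|\le\beta_i$, and $\mathbf 1^T\boldsymbol\beta\le d$. By the Hadamard and AM–GM inequalities,
$$\sum_i\|\mathbf g_i\|\le d,\qquad|\det\mathbf G|\le1.\tag{2}$$

We also use John's theorem [15]. If $\mathcal B$ is the maximum-volume inscribed ellipsoid (MVIE) of a convex body $\mathcal K$, there are finitely many unit *contact normals* $\mathbf u_j$, with $\mathbf u_j^T\mathbf x\le1$ on $\mathcal K$, and weights $c_j>0$ such that
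$$\sum_jc_j\mathbf u_j=\mathbf 0,\qquad\sum_jc_j\mathbf u_j\mathbf u_j^T=\mathbf I,\qquad\sum_jc_j=d.\tag{3}$$

### B. Signal Model and the CSI Problem

In the linear mixing model, each pixel is a convex combination of $N$ affinely independent endmembers. After dimension reduction [1], the data are $L$ points $\mathcal X\subset\mathbb R^d$ whose convex hull $\mathcal K$ is full-dimensional. Any such set fits the model, with the vertices of any enclosing simplex as endmembers. Coordinates are rational numbers of at most $\tau$ bits.

A *Craig's simplex* is a simplex of least volume $V^\star$ containing $\mathcal X$. *Exact CSI* asks whether $V^\star\le v$ for a given rational $v$. An *$\varepsilon$-estimate* is a number $\hat V$ with
$$V^\star\le\hat V\le(1+\varepsilon)^NV^\star .$$
Thus $\varepsilon$ is a relative error per dimension. Lower bounds for estimating the volume also apply to finding a simplex.

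### C. Complexity Assumptions

Call a CNF formula *sparse* if each clause has at most three literals and each variable occurs at most five times. Let $m$ be the number of clauses. All algorithms may be randomized with bounded error.

- **(ETH)** For some $s>0$, satisfiability of sparse formulas cannot be decided in time $O(2^{sm})$.
- **(Gap-ETH)** For some $s,\gamma>0$, time $O(2^{sm})$ does not suffice to distinguish satisfiable sparse formulas from those in which every assignment violates at least $\gamma m$ clauses.

These are the usual randomized hypotheses [16], [17], after sparsification and the standard linear-size reduction of occurrences [18].

## III. Ellipsoid-Based Craig-Simplex-Identification Algorithm

### A. Coarse Estimation from Tangent Hyperplanes

The MVIE was introduced to HU in [19], where it identifies the endmembers under a purity condition. Our first theorem shows that it controls Craig's volume for all data.

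**Theorem 1.** *If $\mathcal B$ is the MVIE of $\mathcal K$, then*
$$\frac{d^d}{d!}\le V^\star\le e^{10d}\,\frac{d^d}{d!}.$$
*The upper bound is met by an enclosing simplex $d$ of whose facets lie in contact hyperplanes $\{\mathbf u_j^T\mathbf x=1\}$.*

The proof is given in Appendix A.

**Remark 1.** For centrally symmetric $\mathcal K$, a bound of this order follows from the Dvoretzky–Rogers lemma. In general, Galicer et al. [20] proved $V^\star\le(Cd)^{d/2}\operatorname{vol}\mathcal K$. Theorem 1 replaces $\operatorname{vol}\mathcal K$ by the volume of the MVIE, which makes the estimate two-sided. The proof concentrates the weights in (3) while keeping their first moment exactly zero. It is related in spirit to the sparsification results of [21], [22].

### B. Refinement by Convex Programs

By (1), CSI maximizes $|\det\mathbf G|$ under linear constraints. We replace the determinant by a log-concave lower bound, using the Ostrowski–Taussky inequality in the following form.

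**Fact 1.** *If $\mathbf S=\operatorname{sym}\mathbf Y$ is positive definite and $\mathbf A=\operatorname{skew}\mathbf Y$, then*
$$\det\mathbf S\le\det\mathbf Y\le\big(1+\|\mathbf S^{-1}\|^2\|\mathbf A\|^2\big)^{d/2}\det\mathbf S .$$

Indeed, $\det\mathbf Y=\det\mathbf S\cdot\det(\mathbf I+\mathbf S^{-1/2}\mathbf A\mathbf S^{-1/2})$, and the nonzero eigenvalues of a skew-symmetric matrix form conjugate imaginary pairs.

For an invertible reference matrix $\mathbf R$, consider the convex program
$$\max_{\mathbf G,\boldsymbol\beta}\ \log\det\operatorname{sym}(\mathbf R^{-1}\mathbf G)\quad\text{s.t.}\quad\boldsymbol\beta-\mathbf G\mathbf x\succeq\mathbf 0,\ \ \mathbf 1^T(\boldsymbol\beta-\mathbf G\mathbf x)\le d,\ \ \forall\,\mathbf x\in\mathcal X,\tag{4}$$
where the symmetric part is required to be positive definite. Theorem 1 tells us on what scale to guess $\mathbf R$.

**Table I. Pseudo-code of the algorithm**

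| | |
|---|---|
| **Given** | Data $\mathcal X$ and $\varepsilon\in(0,1]$. |
| **Step 1.** | Find an ellipsoid in $\mathcal K$ with at least $4^{-d}$ times the MVIE's volume, and map it to $\mathcal B$. |
| **Step 2.** | Draw $\mathbf R$ with independent rows of density proportional to $e^{-d\lVert\mathbf r\rVert}$, and solve (4). |
| **Step 3.** | Repeat Step 2 a total of $2^{Cd^2}\varepsilon^{-d(d-1)/4}$ times. |
| **Output** | The smallest simplex found. |

**Theorem 2.** *Step 1 takes time $N^{O(N)}\mathrm{poly}(L,\tau)$ and determines $V^\star$ within a factor $e^{12N}$. The whole algorithm takes time*
$$2^{O(N^2)}\,\varepsilon^{-(N-1)(N-2)/4}\,\mathrm{poly}(L,\tau,\log(1/\varepsilon)).$$
*With probability at least $0.9$, it outputs an enclosing simplex of volume at most $(1+\varepsilon)^NV^\star$.*

The proof is given in Appendix B.

## IV. Lower Bounds for Craig-Simplex Identification

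We first describe the idea. Suppose that facet $i$ of a regular simplex is tilted by an amount $E_{ij}$ in the direction associated with facet $j$. The second-order change in volume contains the products $E_{ij}E_{ji}$, so minimizing the volume rewards $E_{ij}=-E_{ji}$. Each *pair* of facets can therefore be made to agree on a message, while the pixels restrict which combinations of messages a single facet may hold. There are order $N^2$ messages. The main work is to show that no other simplex, however far from the regular one, does nearly as well.

### A. Grid Representation of a Formula

Fix integers $k\ge16$ and $w\ge4$, put $n=2^w$, and let $F$ be a sparse formula with $m\le wk^2/36$ clauses.

**Proposition 1.** *In polynomial time, one can assign the variables of $F$ to the rows and its clauses to the columns of a $k\times k$ grid so that each cell holds at most $w$ occurrences. Here an occurrence is placed in the row of its variable and the column of its clause.*

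*Proof:* Assign each variable to a currently lightest row, so that each row gets at most $3m/k+5$ occurrences. Then place the clauses one at a time. Call a cell full if it holds at least $w-2$ occurrences. A row has at most
$$\frac{3m/k+5}{w-2}\le\frac k6+\frac52<\frac k3$$
full cells. Hence some column has no full cell in the at most three rows of the next clause, and we use that column. ∎

A *word* in $\{0,1\}^w$ gives truth values to the occurrences in a cell. Rows and columns are both called *lines*, and a row and a column *cross* in a cell. Each variable defines a *test* on its row, namely that its occurrences agree. Each clause defines a test on its column, namely that it is satisfied. There are at most $4m$ tests, each involving at most five cells.

### B. Construction of the Pixels

Let $1/\rho$ be a positive integer such that
$$\delta\triangleq\rho\sqrt{2k}\le c_0/n,\tag{5}$$
where $c_0$ is a sufficiently small absolute constant.

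*Words.* Identify the $n$ words with a set $\Omega$ of complex numbers. Their real parts $\xi$ are equally spaced from $-1$ to $1$. Their imaginary parts are $\sqrt{1-\xi^2}$, rounded down to multiples of $\rho^2$. Thus $1-\delta^2\le|\omega|^2\le1$ for $\omega\in\Omega$, and distinct words have real parts at least $2/n$ apart. The polygon $\Pi=\operatorname{conv}\Omega$ contains a disc of radius $1/4$. Writing $z\in\Pi$ as a convex combination $\sum\lambda_\omega\omega$ gives
$$\operatorname{dist}(z,\Omega)^2\le\sum\lambda_\omega|\omega-z|^2\le1-|z|^2.\tag{6}$$

*Coordinates.* Let $N=8k$. Index $\mathbb R^N$ by pairs $i=(\ell,r)$, where $\ell$ is a line and $r\in\mathbb Z_4$. The four coordinates of a line form its *block*. The *partner* of $i$ is $\bar i=(\ell,r+2)$. Put
$$\mathcal U=\{\mathbf u\mid u_{\bar j}=-u_j,\ \forall j\},\qquad\boldsymbol\phi(z)=\big(\operatorname{Re}(\mathsf i^{r'}z)\big)_{r'\in\mathbb Z_4},$$
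where $\mathsf i=\sqrt{-1}$. Note that $\|\boldsymbol\phi(z)\|^2=2|z|^2$.

Let $\sigma_\ell=1$ for rows and $\sigma_\ell=-1$ for columns. For each crossing pair draw an independent uniform sign $\chi_{\ell\ell'}=\chi_{\ell'\ell}$, and put $\chi_{\ell\ell'}=1$ for other pairs. Relative to an index $i=(\ell,r)$, the blocks of any $\mathbf u\in\mathcal U$ have a unique representation
$$\mathbf u_{[\ell']}=\sigma_\ell\,\chi_{\ell\ell'}\,\boldsymbol\phi(\mathsf i^rz_{\ell'}),\qquad z_{\ell'}\in\mathbb C.\tag{7}$$

A *codeword of index $i$* is a vector $\mathbf e_i+\rho\mathbf u$ with $z_{\ell'}\in\Omega$ when $\ell'$ crosses $\ell$, and $z_{\ell'}=0$ otherwise. It assigns a word to each cell of $\ell$, and it satisfies
$$\delta^2(1-\delta^2)\le\rho^2\|\mathbf u\|^2\le\delta^2.\tag{8}$$

*Inequalities.* To each index $i=(\ell,r)$ we attach three kinds of inequalities in $\mathbf u\in\mathcal U$.

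- **(L1)** $u_j\ge0$ for every $j$ whose line does not cross $\ell$. This includes the line $\ell$ itself.
- **(L2)** For each $\ell'$ crossing $\ell$, the edge inequalities expressing $z_{\ell'}\in\Pi$, with normals of unit $\ell_1$-norm.
- **(L3)** For each test on $\ell$, with cells on the lines $\ell_1,\dots,\ell_p$, and each tuple $(\omega_1,\dots,\omega_p)$ failing it,
$$\frac1{10}\Big(p-n^{-2}-\sum_{h=1}^p\operatorname{Re}(\bar\omega_hz_{\ell_h})\Big)\ge0.$$

Distinct words satisfy $\operatorname{Re}(\bar\omega\omega')\le1-2/n^2$, so every other tuple of words satisfies (L3). At the failing tuple itself, the left side is at most $(5\delta^2-n^{-2})/10\le-n^{-2}/20$.

Replacing $-u_j$ by $u_{\bar j}$, we write each inequality as $\mathbf a^T\mathbf u+b\ge0$. Here $\mathbf a\succeq\mathbf 0$ is supported on the blocks involved, $\mathbf 1^T\mathbf a\le1$, and $|b|\le1$.

*Pixels.* The data set consists of the vectors
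$$\mathbf e_j+\mathbf e_{\bar j},\qquad\mathbf e_j+\rho\mathbf 1,\qquad\mathbf a+\rho(b+3)\mathbf 1-3\rho\,\mathbf e_i,\tag{9}$$
each divided by its coordinate sum, which is positive. Here $i$ and $j$ range over all indices, and $(\mathbf a,b)$ ranges over the inequalities of $i$. There are $L\le Cn^6k^2$ pixels, with $O(\log(1/\rho))$ bits per coordinate. They affinely span $\{\mathbf 1^T\mathbf x=1\}$, which we identify with $\mathbb R^d$. In this section, volume is scaled so that $\operatorname{conv}\{\mathbf e_1,\dots,\mathbf e_N\}$ has volume one.

### C. Volume of the Resulting Craig's Simplex

An enclosing simplex is described by the inverse $\mathbf Q$ of its vertex matrix. The conditions on the invertible matrix $\mathbf Q$ are $\mathbf 1^T\mathbf Q=\mathbf 1^T$ and $\mathbf Q\mathbf x\succeq\mathbf 0$ for all pixels. The volume is $1/|\det\mathbf Q|$.

Let $\mathcal P$ be the set of vectors $\mathbf q$ with $\mathbf 1^T\mathbf q=1$ and $\mathbf q^T\mathbf x\ge0$ for all pixels. By (9), the latter conditions read
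$$q_j+q_{\bar j}\ge0,\qquad q_j\ge-\rho,\tag{10}$$
$$\mathbf a^T\mathbf q+\rho b+3\rho(1-q_i)\ge0.\tag{11}$$
The last term switches the inequalities of $i$ off when $\mathbf q$ is near another unit vector.

**Proposition 2.** *If $F$ is satisfiable, then with probability at least $0.9$ over the signs,*
$$\log V^\star\le-N(\delta^2/2-81\delta^4).$$

*Proof:* Write a satisfying assignment into the grid. Let row $i$ of $\mathbf Q=\mathbf I+\mathbf E$ be the codeword of index $i$ carrying these words. If $\ell$ and $\ell'$ cross in a cell with word $\omega$, then
$$E_{(\ell,r),(\ell',r')}=\rho\,\sigma_\ell\,\chi_{\ell\ell'}\operatorname{Re}(\mathsf i^{r+r'}\omega).$$
Hence $\mathbf E$ is skew-symmetric, with zero row and column sums.

Each row of $\mathbf Q$ satisfies (10). It satisfies (11) for its own index because all tests pass. For any other index, the left side of (11) is at least $-2\rho+3\rho(1-\rho)\ge0$. So $\mathbf Q$ describes an enclosing simplex, and
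$$\log\det\mathbf Q=\tfrac12\log\det(\mathbf I+\mathbf E^T\mathbf E)\ge\tfrac12\|\mathbf E\|_F^2-\tfrac14\operatorname{tr}\mathbf E^4 .$$

Expand $\operatorname{tr}\mathbf E^4$ over closed walks $\ell_1\ell_2\ell_3\ell_4$ of crossing lines. A term has nonzero mean only if $\ell_1=\ell_3$ or $\ell_2=\ell_4$, which leaves at most $4k^3$ walks. The mean is therefore at most $4^4\cdot4k^3\rho^4=32N\delta^4$. By Markov's inequality, $\operatorname{tr}\mathbf E^4\le320N\delta^4$ with probability at least $0.9$. Now apply (8). ∎

The converse holds for every choice of signs.

**Proposition 3.** *If $\log V^\star\le-N(\delta^2/2-83\delta^4)$, then some assignment violates at most $C\delta^2n^4wk^2$ clauses of $F$.*

The proof is given in Appendix C. The two volume thresholds differ by the factor $e^{2\delta^4N}$.

### D. Complexity of the CSI Problem

**Theorem 3.** *There are positive constants $c,\varepsilon_0,N_0$, depending only on the constants in the hypothesis used, such that the following hold.*

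*(a) Assume ETH, and fix any $N\ge N_0$ divisible by $8$. No algorithm computes $\varepsilon$-estimates in time $O((L/\varepsilon)^{cN^2})$, and none solves exact CSI in time $O(L^{cN^2})$. This holds even for $\tau=O(\log L)$.*

*(b) Assume Gap-ETH, and fix any $\varepsilon\in(0,\varepsilon_0]$. No algorithm computes $\varepsilon$-estimates in time $O((1/\varepsilon)^{cN^2})$. This holds even for $L\le N^2/\varepsilon$ and $\tau=O(\log N)$.*

*(c) Under ETH alone, (b) holds with the time bound $2^{N^2/(\log N)^{1/c}}$.*

HyperCSI proceeds by estimating normal vectors, and the bound applies to this task as well.

**Corollary 1.** *Under Gap-ETH there are constants $c,\varphi_0>0$ such that no algorithm running in time $O(2^{cN^2})$ estimates the $N$ outward facet normals of some Craig's simplex, in any order, with root-mean-square angle error at most $\varphi_0$. This holds even for $L=O(N^2)$.*

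Both are proved in Appendix D.

**Remark 2.** Exact CSI is a system of $O(NL)$ polynomial inequalities of degree $O(N)$ in $N(N-1)$ unknowns. It is therefore decidable in time $L^{O(N^2)}\mathrm{poly}(\tau)$ [9], and part (a) is tight. Part (b) is tight by Theorem 2. Part (a) rules out every scheme that searches the active pixels of one hyperplane at a time, even exhaustively and for $L^{O(N)}$ rounds.

**Remark 3.** These are worst-case statements. They are compatible with the consistency theorem of [1], which concerns Dirichlet abundances. We do not claim that the hard data sets satisfy the purity condition of [3].

## V. Conclusions

Under standard hypotheses, we have determined the complexity of Craig's criterion up to a constant factor in the exponent.

- Within a large constant factor per dimension, Craig's volume is determined by the MVIE and can be estimated in time $N^{O(N)}$.
- Within a small constant factor per dimension, the cost rises to $2^{\Theta(N^2)}$, already for $O(N^2)$ pixels.
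- Exact identification costs $L^{\Theta(N^2)}$, so its exponent has the same order as the number of active pixels in [1].

A guarantee of high accuracy for a fast hyperplane-based algorithm must therefore rest on assumptions about the abundances. The leading constants in the exponents, and the accuracy at which the transition occurs, remain open.

## Appendix

### A. Proof of Theorem 1

The lower bound follows from (1) and (2). For the upper bound, let
$$\Lambda=\Big\{\mathbf t\succeq\mathbf 0\ \Big|\ \sum_jt_j\mathbf u_j=\mathbf 0,\ \sum_jt_j=d\Big\}.$$
For a set $S$ of $d$ indices, put $t_S=\prod_{j\in S}t_j$ and $D_S=|\det(\mathbf u_j)_{j\in S}|\le1$.

If $\mathbf t\in\Lambda$ and $\mathbf x\in\mathcal K$, the numbers $t_j(1-\mathbf u_j^T\mathbf x)$ are nonnegative and sum to $d$. When $t_SD_S>0$, those indexed by $S$ thus define an enclosing simplex (1) with $|\det\mathbf G|=t_SD_S$. It suffices to find $\mathbf t$ and $S$ with $t_SD_S\ge e^{-10d}$.

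Define
$$\mathbf M(\mathbf t)=\sum_jt_j\mathbf u_j\mathbf u_j^T,\qquad f(\mathbf t)=\sum_j\sqrt{t_j},\qquad h(\kappa)=\max_{\mathbf t\in\Lambda}\ \big[\log\det\mathbf M(\mathbf t)-\kappa f(\mathbf t)\big].$$
By (3), $h(0)\ge0$. We claim that for $\kappa>0$ every maximizer satisfies
$$f(\mathbf t)\le2d+2d\kappa^{-1/3}.\tag{12}$$

Work on the support of $\mathbf t$, and put $P_{jl}=\sqrt{t_jt_l}\,\mathbf u_j^T\mathbf M(\mathbf t)^{-1}\mathbf u_l$. This is an orthogonal projection matrix of trace $d$. For $\mathbf y$ in a subspace of codimension at most $d+1$, the weights $t_j(1+\alpha y_j)$ remain in $\Lambda$ for all small $|\alpha|$. The second derivative of the objective at $\alpha=0$ is nonpositive, so on this subspace
$$\sum_{j,l}P_{jl}^2\,y_jy_l\ \ge\ \sum_j\mu_jy_j^2,\qquad\mu_j\triangleq\kappa\sqrt{t_j}/4.\tag{13}$$

Let $J=\{j\mid P_{jj}^2<\mu_j/2\}$. The matrix $\big(P_{jl}^2/\sqrt{\mu_j\mu_l}\big)_{j,l\in J}$ is positive semidefinite, with trace at most $|J|/2$. By (13), at least $|J|-d-1$ of its eigenvalues are at least one. Hence $|J|\le2(d+1)\le4d$, and the Cauchy–Schwarz inequality gives $\sum_{j\in J}\sqrt{t_j}\le2d$.

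For $j\notin J$ we have $t_j^{1/4}\le P_{jj}\sqrt{8/\kappa}$. By Hölder's inequality,
$$\sum_{j\notin J}\sqrt{t_j}\le\Big(\sum_{j\notin J}t_j^{1/4}\Big)^{2/3}\Big(\sum_jt_j\Big)^{1/3}\le2d\kappa^{-1/3}.$$
This proves (12).

The function $h$ is convex and Lipschitz, and $-f(\mathbf t)$ is a subgradient at $\kappa$ whenever $\mathbf t$ is a maximizer. Integrating (12) over $(0,1]$ gives $h(1)\ge-5d$. For a maximizer at $\kappa=1$, the Cauchy–Binet formula yields
$$e^{f(\mathbf t)-5d}\le\sum_St_SD_S^2\le\max_S\big(\sqrt{t_S}\,D_S^2\big)\prod_j(1+\sqrt{t_j})\le e^{f(\mathbf t)}\max_S\sqrt{t_S}\,D_S^2 .$$
Thus some $S$ satisfies $t_SD_S\ge t_SD_S^4\ge e^{-10d}$. ∎

### B. Proof of Theorem 2

*Step 1.* In polynomial time, an affine map achieves $\mathcal B\subseteq\mathcal K\subseteq2d\,\mathcal B$ [23]. Take a $1/(8d)$-net of the unit sphere, of size $d^{O(d)}$. Let $\mathcal K'$ be the intersection of the supporting halfspaces of $\mathcal K$ with these normals.

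Then $\mathcal K'\subseteq4d\,\mathcal B$, so the support functions of $\mathcal K$ and $\mathcal K'$ differ by at most $6d/(8d)<1$ on the sphere. Hence $\mathcal K\subseteq\mathcal K'\subseteq2\mathcal K$. An ellipsoid in $\mathcal K'$ of at least half the maximum volume can be found in time polynomial in the description of $\mathcal K'$ [24]. Scaling it by $1/2$ about the origin gives the required ellipsoid.

Map this ellipsoid to $\mathcal B$, and let $\mathbf G^\star$ describe a Craig's simplex. By (2) and Theorem 1,
$$e^{-12d}\le4^{-d}e^{-10d}\le|\det\mathbf G^\star|\le1.\tag{14}$$
This proves the first assertion.

*Successful guesses.* Let
$$\mathcal Y_\varepsilon=\{\mathbf Y\mid\|\operatorname{sym}\mathbf Y-\mathbf I\|\le1/2,\ \|\operatorname{skew}\mathbf Y\|\le\sqrt\varepsilon/2\}.$$
Suppose that $\mathbf R=\mathbf G^\star\mathbf Y$ with $\mathbf Y\in\mathcal Y_\varepsilon$. Then
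$$\operatorname{sym}(\mathbf R^{-1}\mathbf G^\star)=\mathbf Y^{-1}(\operatorname{sym}\mathbf Y)\mathbf Y^{-T}$$
is positive definite. By Fact 1, its determinant is at least $(1+\varepsilon)^{-d/2}/\det\mathbf Y$. By Fact 1 again, a solution $\mathbf G$ of (4) satisfies
$$|\det\mathbf G|\ge|\det\mathbf R|\det\operatorname{sym}(\mathbf R^{-1}\mathbf G)\ge(1+\varepsilon)^{-d/2}|\det\mathbf G^\star|.$$
The spare factor $(1+\varepsilon)^{d/2}$ absorbs the rounding of $\mathbf R$ and the inexact solution of (4). Polynomially many bits suffice, since (2) and (14) give $\|(\mathbf G^\star)^{-1}\|\le e^{12d}d^d$.

*Probability of success.* Matrices in $\mathcal Y_\varepsilon$ have norm at most $2$. By (2), the rows of any $\mathbf R\in\mathbf G^\star\mathcal Y_\varepsilon$ have norms summing to at most $2d$. The sampling density there is
$$\Big(\frac{d^d}{d!\,v_d}\Big)^de^{-d\sum_i\|\mathbf r_i\|}\ge v_d^{-d}e^{-2d^2}\ge(\sqrt d/C)^{d^2}.$$
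The set $\mathbf G^\star\mathcal Y_\varepsilon$ has volume $|\det\mathbf G^\star|^d\,\varepsilon^{d(d-1)/4}\operatorname{vol}\mathcal Y_1$.

The set $\mathcal Y_1$ contains the spectral-norm ball of radius $1/2$ about $\mathbf I$. A matrix with independent entries uniform on $[-1,1]$ has norm at most $C\sqrt d$ with probability at least $1/2$, so $\operatorname{vol}\mathcal Y_1\ge(C\sqrt d)^{-d^2}$. By (14), each trial succeeds with probability at least $2^{-O(d^2)}\varepsilon^{d(d-1)/4}$, and the theorem follows. ∎

### C. Proof of Proposition 3

We show that long vectors of $\mathcal P$ are close to codewords, then that a large determinant forces the codewords to agree, and finally we read off an assignment.

*1) A single hyperplane.* For $\mathbf q\in\mathcal P$, put $\Delta(\mathbf q)=1+\delta^2-\|\mathbf q\|^2$. We claim that some codeword $\hat{\mathbf q}$ satisfies
$$\|\mathbf q-\hat{\mathbf q}\|^2\le C\,\Delta(\mathbf q).\tag{15}$$
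In particular, $\Delta(\mathbf q)\ge0$.

Let $q_i$, with $i=(\ell,r)$, be a largest entry. Put $\theta=1-q_i$ and $\mathbf v=\mathbf q-\mathbf e_i$. The partner sums $q_j+q_{\bar j}$ are nonnegative and add up to one, so $q_{\bar i}\le\theta$. By (L1) and (11), $q_{\bar i}\ge-3\rho\theta$. Hence $\theta\ge0$ and $-2\theta\le v_i+v_{\bar i}\le0$. The other partner sums of $\mathbf v$ are nonnegative, and all of them together add up to zero. Therefore
$$\mathbf v=\rho\mathbf u+\mathbf s,\qquad\mathbf u\in\mathcal U,\qquad s_j=\tfrac12(v_j+v_{\bar j}),\qquad\|\mathbf s\|_1\le4\theta .$$

On a block $\ell'\ne\ell$, (11) shows that $\mathbf u$ violates the inequalities (L1) and (L2) of $i$ by at most $3\theta+\|\mathbf s_{[\ell']}\|_1/\rho$. Recall that $\Pi$ has diameter at most $2$ and contains a disc of radius $1/4$. So $z_{\ell'}$ in (7) lies within a constant multiple of this violation of $\Pi$ if $\ell'$ crosses $\ell$, and of $0$ otherwise. On block $\ell$, all entries of $\mathbf v$ are at least $-\theta$, so $\rho\|\mathbf u_{[\ell]}\|\le C\theta$.

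Consequently there is $\mathbf u'\in\mathcal U$, with $z'_{\ell'}\in\Pi$ on crossing lines and $z'_{\ell'}=0$ elsewhere, such that
$$\|\mathbf v-\rho\mathbf u'\|\le C(1+\rho\sqrt k)\,\theta\le C_1\theta$$
for an absolute constant $C_1\ge1$. Put $\theta_0=1/(2C_1^2)$.

Suppose first that $\theta\le\theta_0$. Since $\rho\|\mathbf u'\|\le\delta\le1/(4C_1)$,
$$\|\mathbf q\|^2=1-2\theta+\|\mathbf v\|^2\le1-\theta+\rho^2\|\mathbf u'\|^2 .$$
Move $z'_{\ell'}$ to a nearest word on each crossing line, obtaining a codeword $\hat{\mathbf q}=\mathbf e_i+\rho\hat{\mathbf u}$. By (6), $\rho^2\|\mathbf u'-\hat{\mathbf u}\|^2\le\delta^2-\rho^2\|\mathbf u'\|^2$. Thus $\Delta(\mathbf q)\ge\theta+\rho^2\|\mathbf u'-\hat{\mathbf u}\|^2$, and
$$\|\mathbf q-\hat{\mathbf q}\|^2\le2C_1^2\theta^2+2\rho^2\|\mathbf u'-\hat{\mathbf u}\|^2\le2\Delta(\mathbf q).$$

Suppose next that $\theta>\theta_0$. Raise each negative entry of $\mathbf q$ to zero at the expense of its partner. By (10), this moves $\mathbf q$ by at most $\rho\sqrt N=2\delta$ and gives a probability vector with entries at most $1-\theta_0$. Hence $\|\mathbf q\|\le\sqrt{1-\theta_0}+2\delta$. For small $c_0$ this gives $\Delta(\mathbf q)\ge\theta_0/2$, while every codeword is within distance $3$ of $\mathbf q$. So (15) holds in both cases.

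*2) All hyperplanes together.* Let $\mathbf Q$ describe any Craig's simplex. The point $\mathbf 1/N$ is interior to the convex hull of the pixels, so the row sums of $\mathbf Q$ are positive. They add up to $N$. Divide each row by its sum to obtain $\mathbf H$, with rows $\mathbf h_i\in\mathcal P$. By AM–GM and the hypothesis,
$$\log|\det\mathbf H|\ge\log|\det\mathbf Q|\ge N(\delta^2/2-83\delta^4).$$

Let $\mathbf O$ be the orthogonal polar factor of $\mathbf H$. Apply the inequality
$$\log x\le x-1=\tfrac12(x^2-1)-\tfrac12(x-1)^2$$
to the singular values of $\mathbf H$. This gives
$$\sum_i\Delta(\mathbf h_i)+\|\mathbf H-\mathbf O\|_F^2\le166\,\delta^4N.\tag{16}$$

Replace each row by a codeword from (15). The resulting matrix is within squared Frobenius distance $C\delta^4N$ of both $\mathbf H$ and $\mathbf O$.

Two codewords of the same index are within $2\delta$ of each other, whereas rows of $\mathbf O$ are $\sqrt2$ apart. Among the rows sharing an index, at most one is therefore within $1/2$ of its row of $\mathbf O$. So there are at most $C\delta^4N$ surplus rows. Replace them by arbitrary codewords of the missing indices, at constant cost each.

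After a common permutation of the rows, we obtain a matrix $\mathbf I+\mathbf E$ whose $i$th row is a codeword of index $i$, with
$$\|\mathbf H-\mathbf I-\mathbf E\|_F+\|\mathbf O-\mathbf I-\mathbf E\|_F\le C\delta^2\sqrt N.\tag{17}$$

The matrix $\mathbf W=2\mathbf I-\mathbf O-\mathbf O^T$ is positive semidefinite. By (17), it is within $C\delta^2\sqrt N$ of $-(\mathbf E+\mathbf E^T)$. Split the indices into those of grid rows and those of grid columns. Both diagonal blocks of $\mathbf E$ vanish, so $\|\mathbf W_{11}\|_F$ and $\|\mathbf W_{22}\|_F$ are at most $C\delta^2\sqrt N$. Writing $\mathbf W_{ab}=\mathbf Z_a\mathbf Z_b^T$, we have
$$\|\mathbf W_{12}\|_F^2=\operatorname{tr}(\mathbf Z_1^T\mathbf Z_1\mathbf Z_2^T\mathbf Z_2)\le\|\mathbf W_{11}\|_F\|\mathbf W_{22}\|_F.$$
It follows that
$$\|\mathbf E+\mathbf E^T\|_F\le C\delta^2\sqrt N.\tag{18}$$

*3) Decoding.* Row $(\ell,0)$ of $\mathbf I+\mathbf E$ assigns a word to each cell of $\ell$. Each cell thus receives two words, one from each of its lines. Put $\eta=1/(100n^2)$. Call a cell *good* if the following hold for both orderings $(\ell,\ell')$ of its lines, with $i=(\ell,0)$ and $i'=(\ell',0)$:
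$$|H_{ii}-1|\le\eta,\qquad|H_{ij}-E_{ij}|\le\eta\rho\ \text{ for all } j\text{ in block }\ell',\qquad|E_{ii'}+E_{i'i}|\le\eta\rho .$$
By (17) and (18), the number of cells that are not good is at most
$$C\delta^4N\Big(\frac k{\eta^2}+\frac1{\eta^2\rho^2}\Big)\le C\delta^2n^4k^2 .$$

In a good cell, the two words have real parts within $\eta$ of each other, so they coincide.

Suppose that a test on $\ell$ involves only good cells and fails. Evaluate (11) at row $(\ell,0)$ of $\mathbf H$, for the corresponding inequality (L3). The left side is at most $-\rho n^{-2}/20+4\eta\rho<0$, a contradiction. So all such tests pass.

Give each variable the value that its grid row assigns to its first occurrence. A clause is then satisfied whenever all occurrences of all its variables lie in good cells. Each remaining cell affects at most $w$ variables, hence at most $5w$ clauses. ∎

### D. Proofs of Theorem 3 and Corollary 1

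Let $\varepsilon\le\delta^4$. By Propositions 2 and 3, an $\varepsilon$-estimate distinguishes satisfiable formulas from those in which every assignment violates more than $C\delta^2n^4wk^2$ clauses. So does exact CSI, with a rational threshold between the two volume bounds. Errors can be reduced by repetition. The reduction takes time polynomial in $n$, $k$ and $\log(1/\rho)$.

*(a)* Fix $k=N/8$. For large $m$, take $w=\lceil36m/k^2\rceil$, choose $\rho$ so that $n^{-3}/2\le\delta\le n^{-3}$, and put $\varepsilon=\delta^4\ge n^{-13}$. Then (5) holds and $C\delta^2n^4wk^2<1$, so the reduction decides satisfiability.

Repeat pixels until $L=n^7$, so that $\tau=O(\log L)$. The assumed algorithms then run in time
$$O\big(n^{20cN^2}\big)=O\big(2^{20\cdot36\cdot64\,cm}\big),$$
and the reduction takes time $2^{O(m/k^2)}$. For small $c$ and large $N_0$, this contradicts ETH.

*(b)* Fix a small $\varepsilon$. Take
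$$w=\big\lfloor\tfrac1{20}\log_2(1/\varepsilon)\big\rfloor\ge4,\qquad k=\big\lceil\sqrt{36m/w}\,\big\rceil,$$
and choose $\rho$ so that $\varepsilon\le\delta^4\le16\varepsilon$. For large $m$ we have $k\ge16$ and $wk^2\le72m$. If $\varepsilon_0$ is small enough, then (5) holds, $L\le N^2/\varepsilon$, and
$$C\delta^2n^4wk^2\le C\varepsilon^{3/10}m<\gamma m.$$
Since $\log_2(1/\varepsilon)\le25w$, we have $(1/\varepsilon)^{cN^2}\le2^{25\cdot64\cdot72\,cm}$. For small $c$, this contradicts Gap-ETH.

*(c)* Dinur's PCP theorem [25], followed by the reduction of occurrences, maps a formula of size $m_0$ in polynomial time to a sparse formula with a constant gap and at most $m_0(\log m_0)^C$ clauses. Apply the reduction of (b). Then $N^2\le m_0(\log m_0)^C$, so the stated time is $2^{o(m_0)}$ for small $c$.

*Corollary 1.* Use the reduction of (b) with a small fixed $\varepsilon$, and put $\varphi_0=\sqrt\varepsilon\le\delta^2$. Suppose that $F$ is satisfiable and that the event of Proposition 2 holds. Appendix C then applies to every Craig's simplex.

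Within $\{\mathbf 1^T\mathbf x=1\}$, the inward normal of facet $i$ is $\mathbf h_i-\mathbf 1/N$. Its squared length is $1+\delta^2-1/N-\Delta(\mathbf h_i)$. Reverse the estimated normals, scale them to length $\sqrt{1+\delta^2-1/N}$, and add $\mathbf 1/N$. By (16) and (17), the resulting matrix is within $C\delta^2\sqrt N$ of a row permutation of $\mathbf I+\mathbf E$.

Compute a nearest matrix having one codeword of each index. This takes polynomial time, by blockwise rounding and a minimum-cost matching. At most $C\delta^4N$ rows receive a different index than in $\mathbf I+\mathbf E$. After sorting the rows by index, the computed matrix is therefore within $C\delta^2\sqrt N$ of $\mathbf I+\mathbf E$.

Changing a word changes some entry by at least $2\rho/n$, so the two matrices differ in at most $C\delta^2n^2k^2$ words. The assignment read from the computed matrix thus violates at most $C\delta^2n^4wk^2<\gamma m$ clauses. This can be checked directly, and it is impossible on the negative instances of Gap-ETH. ∎

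## References

[1] C.-H. Lin, C.-Y. Chi, Y.-H. Wang, and T.-H. Chan, "A fast hyperplane-based minimum-volume enclosing simplex algorithm for blind hyperspectral unmixing," arXiv:1510.08917, 2015.

[2] M. D. Craig, "Minimum-volume transforms for remotely sensed data," *IEEE Trans. Geosci. Remote Sens.*, 1994.

[3] C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, and A. Ambikapathi, "Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no-pure-pixel case," *IEEE Trans. Geosci. Remote Sens.*, 2015.

[4] X. Fu, W.-K. Ma, K. Huang, and N. D. Sidiropoulos, "Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain," *IEEE Trans. Signal Process.*, 2015.

[5] G. Barbarino, N. Gillis, and S. Saha, "Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition," arXiv:2511.04291, 2025.

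[6] J. Li, Y. Guo, and Z. Zeng, "Scalable minimum-volume simplex estimation with non-asymptotic analysis," arXiv:2609.25576, 2026.

[7] A. Packer, "NP-hardness of largest contained and smallest containing simplices for V- and H-polytopes," *Discrete Comput. Geom.*, 2002.

[8] Y. Zhou and S. Suri, "Algorithms for a minimum volume enclosing simplex in three dimensions," *SIAM J. Comput.*, 2002.

[9] J. Renegar, "On the computational complexity and geometry of the first-order theory of the reals, Part I," *J. Symbolic Comput.*, 1992.

[10] M. Di Summa, F. Eisenbrand, Y. Faenza, and C. Moldenhauer, "On largest volume simplices and sub-determinants," in *Proc. SODA*, 2015.

[11] A. Nikolov, "Randomized rounding for the largest simplex problem," in *Proc. STOC*, 2015.

[12] S. Arora, R. Ge, R. Kannan, and A. Moitra, "Computing a nonnegative matrix factorization—provably," in *Proc. STOC*, 2012.

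[13] A. Moitra, "A singly-exponential time algorithm for computing nonnegative rank," arXiv:1205.0044, 2012.

[14] D. Marx, "Can you beat treewidth?" *Theory Comput.*, 2010.

[15] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, 1997.

[16] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, 2001.

[17] I. Dinur, "Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover," *ECCC*, 2016; P. Manurangsi and P. Raghavendra, "A birthday repetition theorem and complexity of approximating dense CSPs," in *Proc. ICALP*, 2017.

[18] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

[19] C.-H. Lin, R. Wu, W.-K. Ma, C.-Y. Chi, and Y. Wang, "Maximum volume inscribed ellipsoid: A new simplex-structured matrix factorization framework via facet enumeration and convex optimization," *SIAM J. Imaging Sci.*, 2018.

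[20] D. Galicer, M. Merzbacher, and D. Pinasco, "The minimal volume of simplices containing a convex body," arXiv:1707.03246, 2017.

[21] N. Srivastava, "On contact points of convex bodies," in *Geometric Aspects of Functional Analysis*, 2012.

[22] L. C. Lau, R. Wang, and H. Zhou, "Spectral sparsification by deterministic discrepancy walk," in *Proc. SOSA*, 2025.

[23] L. G. Khachiyan, "Rounding of polytopes in the real number model of computation," *Math. Oper. Res.*, 1996.

[24] L. G. Khachiyan and M. J. Todd, "On the complexity of approximating the maximal inscribed ellipsoid for a polytope," *Math. Program.*, 1993.

[25] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, 2007.
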